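# A Short Proof of the DPSDP Guarantee through One Signed Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

DPSDP (Yuan and Xie, 2025) trains an actor and a critic to refine answers over several turns. Its main theorem bounds the suboptimality of the learned policy by $O(H\sqrt{C_{\mathcal S}^\star C_{\mathcal A}\varepsilon_{\sf stat}})$, given coverage and a small error on pairs of responses. The original proof converts this pairwise error into a centered error on single responses, then transfers it to two policies separately. We show that the conversion is unnecessary and that one transfer suffices. A signed weight on the training triples expresses the performance gap directly through the pairwise error. One Cauchy–Schwarz inequality and the nonnegativity of KL divergence then complete the proof. The argument uses no auxiliary lemma and gives the original constants under the original assumptions. Antisymmetrizing the weight gives the best possible constants.

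## 1 Introduction

Direct preference learning trains a large language model (LLM) by treating its log-probability ratio against a reference model as an implicit reward (Rafailov et al., 2023). The loss compares two responses to the same input, so it determines this reward only up to a shift that depends on the input. A performance guarantee has to deal with that unknown shift.

Yuan and Xie (2025) prove such a guarantee for Direct Policy Search by Dynamic Programming (DPSDP), an algorithm for multi-turn answer refinement. If the implicit reward predicts differences of $Q$-values on reference data, the learned policy is nearly as good as any covered policy.

Two existing arguments are closest to ours, and each has a cost.

**(1)** One can introduce the shift explicitly and prove a variance identity that bounds the centered error (Gao et al., 2025; Yuan and Xie, 2025). For DPSDP this takes an auxiliary function, a separate lemma and a three-term decomposition.

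**(2)** One can cancel the shift by pairing a response of the comparator with a response of the learner (Song et al., 2024). This is short, but it changes the distribution of both responses. It therefore pays $C_{\mathcal A}$ where the theorem requires $\sqrt{C_{\mathcal A}}$.

We weight the first response by the *difference* of the two policies and leave the second response under the reference policy. The difference has total mass zero, so the shift never appears. Only one response is reweighted, so action coverage is paid for once.

**Contribution.** First, we give a short, self-contained proof of the DPSDP theorem at full strength. The whole proof is Appendix B.1. Second, we use the same weight to remove a factor $\sqrt2$ from the statistical term, and we show that the resulting constants are optimal. The first result does not depend on the second.

## 2 Problem Setup and Preliminaries

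**Markov Decision Process (MDP).** Consider an episodic MDP with steps $h=0,\dots,H-1$, a fixed initial distribution and bounded rewards $r_h(s,a)$. States and actions are finite strings, so both spaces are countable. Policies may depend on $h$, which we suppress in the notation. Let $d_h^\pi$ be the distribution of $s_h$ under $\pi$, and define

$$
\mathcal J(\pi)=\mathbb E_\pi\Big[\sum_{t=0}^{H-1}r_t(s_t,a_t)\Big],\qquad
Q_h^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t=h}^{H-1}r_t(s_t,a_t)\,\Big|\,s_h=s,\ a_h=a\Big].
$$

Answer refinement is the special case in which an actor and a critic alternate, the transition updates the conversation deterministically, and correct answers earn reward one. We need none of this extra structure.

**DPSDP.** The algorithm takes a reference policy $\pi_{\sf ref}$ and a parameter $\beta>0$, and works backward in $h$, as in Bagnell et al. (2003). At step $h$ it samples triples from

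$$
\rho_h(s,a,a')=d_h^{\pi_{\sf ref}}(s)\,\pi_{\sf ref}(a\mid s)\,\pi_{\sf ref}(a'\mid s).
$$

It then fits differences of implicit rewards to differences of $Q$-values with a cross-entropy loss. For its output $\hat\pi$, the implicit reward and the pairwise error are

$$
g_h(s,a)=\beta\log\frac{\hat\pi(a\mid s)}{\pi_{\sf ref}(a\mid s)},
$$

$$
\Delta_h(s,a,a')=\big(Q_h^{\hat\pi}(s,a)-g_h(s,a)\big)-\big(Q_h^{\hat\pi}(s,a')-g_h(s,a')\big).
\tag{1}
$$

## 3 The DPSDP Guarantee via a Signed Weight

We first describe the weight on which the proof rests, and then state the assumptions and the theorem.

### 3.1 Proof Development

Let $\pi^\star$ be the comparator policy. Turn $\hat\pi$ into $\pi^\star$ one step at a time, starting from step $0$. The change at step $h$ alters the return by the sum of $Q_h^{\hat\pi}(s,a)$ against $d_h^{\pi^\star}(s)\big(\pi^\star(a\mid s)-\hat\pi(a\mid s)\big)$. The training error is measured on triples, so we attach a reference response and define

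$$
w_h(s,a,a')=d_h^{\pi^\star}(s)\,\big(\pi^\star(a\mid s)-\hat\pi(a\mid s)\big)\,\pi_{\sf ref}(a'\mid s).
\tag{2}
$$

This weight sums to zero over $a$, so it annihilates the second bracket of (1). Under coverage it is also dominated by a multiple of $\rho_h$. We can therefore use the pairwise error exactly as it is given.

### 3.2 Algorithm Analysis

Both assumptions are those of Yuan and Xie (2025).

**Assumption 1 (Coverage).** There are finite constants $C_{\mathcal S}^\star$ and $C_{\mathcal A}$ such that, for all $h,s,a$,

$$
d_h^{\pi^\star}(s)\le C_{\mathcal S}^\star\, d_h^{\pi_{\sf ref}}(s),\qquad
\pi(a\mid s)\le C_{\mathcal A}\,\pi_{\sf ref}(a\mid s)\quad\text{for }\pi\in\{\pi^\star,\hat\pi\}.
$$

Yuan and Xie impose the second inequality on an entire policy class and apply it to these two members.

**Assumption 2 (In-distribution reward learning).** For every $h$, we have $\mathbb E_{\rho_h}[\Delta_h^2]\le\varepsilon_{\sf stat}$.

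In particular, $g_h$ is finite on the support of $\rho_h$.

**Theorem 1 (Yuan and Xie, 2025).** *Under Assumptions 1 and 2, for any $\beta>0$,*

$$
\mathcal J(\pi^\star)-\mathcal J(\hat\pi)\le H\Big(\sqrt{2C_{\mathcal S}^\star C_{\mathcal A}\varepsilon_{\sf stat}}+\beta\log C_{\mathcal A}\Big).
\tag{3}
$$

*Hence $\beta=O\big(\sqrt{C_{\mathcal S}^\star C_{\mathcal A}\varepsilon_{\sf stat}}/\log C_{\mathcal A}\big)$ gives*

$$
\mathcal J(\pi^\star)-\mathcal J(\hat\pi)=O\Big(H\sqrt{C_{\mathcal S}^\star C_{\mathcal A}\varepsilon_{\sf stat}}\Big).
$$

The comparator may be the optimal policy or any other policy satisfying Assumption 1. Appendix B.1 contains the proof.

## 4 Comparison and Discussion

**Comparison with the Original Proof.** Adding the three bounds in Appendix C.1 of Yuan and Xie (2025) gives exactly (3), so the shorter proof loses nothing. Both proofs telescope over the horizon and use Cauchy–Schwarz and $D_{\rm KL}\ge0$. They differ as follows.

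| Task | Original proof | Appendix B.1 |
|---|---|---|
| Handle the unknown shift | Offset $c(s)$ and centered function $f_h$ | The weight sums to zero |
| Pass from pairs to single responses | Variance identity, proved as a lemma | Not needed |
| Transfer the error | Two estimates, under $\pi^\star$ and under $\hat\pi$ | One estimate |
| Bound the regularization term | Expansion into three KL divergences | A pointwise bound and one KL divergence |
| Sum over steps | Performance difference lemma, proved by induction | Direct telescoping |

The main saving is in the first three rows, and it comes from the weight (2). The last two rows are routine shortenings.

**Signed Weight vs. Paired Responses.** A better coupling of $\pi^\star$ and $\hat\pi$ cannot repair the change of measure in the pairing argument. Suppose the two policies concentrate on different actions, each of reference probability $1/C_{\mathcal A}$. Then every coupling has density of order $C_{\mathcal A}^2$ at that pair, relative to two reference responses. The signed weight always has density at most $C_{\mathcal A}$ in absolute value.

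**Optimal Constants.** The proof of Theorem 1 does not use the fact that $\Delta_h$ changes sign when the two responses are swapped. Using it gives the sharp bound.

**Proposition 2.** *Under Assumptions 1 and 2,*

$$
\mathcal J(\pi^\star)-\mathcal J(\hat\pi)\le H\Big(\sqrt{C_{\mathcal S}^\star C_{\mathcal A}\varepsilon_{\sf stat}}+\beta\log C_{\mathcal A}\Big).
$$

*Over all MDPs and policies satisfying the assumptions, neither coefficient $1$ can be replaced by a smaller absolute constant, even if the other is increased.*

Appendix B.2 contains the proof.

## 5 Conclusion and Future Research Direction

The DPSDP guarantee follows from summing the pairwise error against a single signed weight. By Proposition 2, the two assumptions leave no room for better absolute constants. A natural next question is whether a similar weight shortens the analysis of iterative algorithms, whose sampling policy changes between rounds.

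## References

- J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.
- Z. Gao, J. D. Chang, W. Zhan, O. Oertell, G. Swamy, K. Brantley, T. Joachims, J. A. Bagnell, J. D. Lee, and W. Sun. REBEL: Reinforcement learning via regressing relative rewards. arXiv:2404.16767, 2024.
- Z. Gao, W. Zhan, J. D. Chang, G. Swamy, K. Brantley, J. D. Lee, and W. Sun. Regressing the relative future: Efficient policy optimization for multi-turn RLHF. *ICLR*, 2025. arXiv:2410.04612.
- A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy, and D. J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via $\chi^2$-preference optimization. arXiv:2407.13399, 2024.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
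- Y. Song, G. Swamy, A. Singh, J. A. Bagnell, and W. Sun. The importance of online data: Understanding preference fine-tuning via coverage. arXiv:2406.01462, 2024.
- T. Xie and N. Jiang. $Q^\star$ approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924, 2020.
- Y. Yuan and T. Xie. Reinforce LLM reasoning through multi-agent reflection. *ICML*, PMLR 267:73701–73731, 2025. arXiv:2506.08379.
- W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

# Appendix

## A Related Work

The algorithm, the assumptions and Theorem 1 are due to Yuan and Xie (2025), whose proof is the only earlier one we know. The individual tools we use are standard. Our contribution is to combine them in the weight (2), which removes the centering step.

**Performance Differences.** Changing a policy one step at a time is the classical argument behind the performance difference lemma and PSDP (Kakade and Langford, 2002; Bagnell et al., 2003). The first equality in (5) below is that argument. Xie and Jiang (2020, Theorem 2) bound a performance gap by signed average Bellman errors under the comparator and the learner. Their bound is a precedent for testing an error against a difference of two distributions.

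**Regression on Relative Rewards.** REBEL (Gao et al., 2024) and its multi-turn extension REFUEL (Gao et al., 2025) reduce iterative policy optimization to pairwise regression. The variance identity used in the original DPSDP proof also appears in the proof of Lemma 2 of Gao et al. (2025).

**Coverage in Preference Learning.** Song et al. (2024, Theorem 4.1) use the pairing argument for a single-turn, KL-regularized objective and obtain a bound linear in the coverage coefficient. Zhan et al. (2023) and Huang et al. (2024) compare each policy with a sample from a reference distribution in their analyses of pessimistic algorithms. Keeping $a'$ under $\pi_{\sf ref}$ in (2) follows that idea.

## B Theoretical Proofs

Write $C=C_{\mathcal S}^\star C_{\mathcal A}$. For a fixed step $h$, write $Q=Q_h^{\hat\pi}$ and drop the index from $\rho,g,\Delta,w$. An unmarked sum runs over the triples $(s,a,a')$ with $\rho>0$, summing over $a$ first.

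### B.1 Proof of Theorem 1

The weight $w=d_h^{\pi^\star}(s)\big(\pi^\star(a\mid s)-\hat\pi(a\mid s)\big)\pi_{\sf ref}(a'\mid s)$ satisfies

$$
\sum_a w=0,\qquad \sum|w|\le2,\qquad |w|\le C\rho .
\tag{4}
$$

The first two facts hold because policies are probability distributions. The third follows from Assumption 1, since $\pi^\star(a\mid s)$ and $\hat\pi(a\mid s)$ both lie in $[0,\,C_{\mathcal A}\pi_{\sf ref}(a\mid s)]$.

Let $J_h$ be the return of following $\pi^\star$ before step $h$ and $\hat\pi$ from step $h$ on. The policies defining $J_{h+1}$ and $J_h$ both reach $s_h\sim d_h^{\pi^\star}$ and both follow $\hat\pi$ after step $h$. Thus

$$
J_{h+1}-J_h=\sum w\,Q(s,a)=\sum w\,\Delta+\sum w\,g(s,a).
\tag{5}
$$

The second equality holds because $Q(s,a)-g(s,a)-\Delta(s,a,a')$ does not depend on $a$, and $\sum_a w=0$.

By Cauchy–Schwarz, (4) and Assumption 2,

$$
\sum|w\,\Delta|\le\sqrt{\sum|w|\cdot\sum|w|\,\Delta^2}\le\sqrt{2C\varepsilon_{\sf stat}} .
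$$

Since $Q$ is bounded, this also shows that the sums in (5) converge.

Assumption 1 gives $g\le\beta\log C_{\mathcal A}$ pointwise. Also, the mean of $g(s,\cdot)$ under $\hat\pi(\cdot\mid s)$ is $\beta D_{\rm KL}\big(\hat\pi(\cdot\mid s)\,\|\,\pi_{\sf ref}(\cdot\mid s)\big)\ge0$. Therefore

$$
\sum w\,g(s,a)=\mathbb E_{s\sim d_h^{\pi^\star}}\Big[\mathbb E_{a\sim\pi^\star(\cdot\mid s)}\,g(s,a)-\mathbb E_{a\sim\hat\pi(\cdot\mid s)}\,g(s,a)\Big]\le\beta\log C_{\mathcal A}.
$$

Sum (5) over $h=0,\dots,H-1$. Since $J_H=\mathcal J(\pi^\star)$ and $J_0=\mathcal J(\hat\pi)$, we obtain (3). $\qquad\blacksquare$

### B.2 Proof of Proposition 2

**Upper Bound.** Let $w'(s,a,a')=w(s,a',a)$. Since $\Delta$ is antisymmetric in the two responses, $\sum w\Delta=\frac12\sum(w-w')\Delta$. By (4) and the symmetry of $\rho$,

$$
\sum \frac{(w')^2}{\rho}=\sum \frac{w^2}{\rho}\le C\sum|w|\le 2C .
$$

The cross term vanishes:

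$$
\sum\frac{ww'}{\rho}=\sum_{s:\,d_h^{\pi_{\sf ref}}(s)>0}\frac{d_h^{\pi^\star}(s)^2}{d_h^{\pi_{\sf ref}}(s)}\Big(\sum_a\big(\pi^\star(a\mid s)-\hat\pi(a\mid s)\big)\Big)^2=0 .
$$

Cauchy–Schwarz now gives

$$
\sum w\Delta\le\frac12\sqrt{\sum\frac{(w-w')^2}{\rho}\cdot\sum\rho\,\Delta^2}\le\sqrt{C\varepsilon_{\sf stat}} .
$$

Using this estimate in (5) proves the bound.

**Optimality.** Both examples have a single state, with the same reward vector $r$ and the same policies at every step. Then $C_{\mathcal S}^\star=1$, each $Q_h^{\hat\pi}$ equals $r$ plus a constant, and the performance gap is $H(\mathbb E_{\pi^\star}r-\mathbb E_{\hat\pi}r)$. Let $\delta_i$ be the point mass on action $i$, let $\pi^\star=\delta_1$, and take $\varepsilon_{\sf stat}=\mathbb E_\rho[\Delta^2]$. In both examples Assumption 1 holds with $C_{\mathcal A}=K$, where $K>2$.

*The statistical term.* Take

$$
r=\big(1,0,\tfrac12\big),\qquad \pi_{\sf ref}=\big(\tfrac1K,\tfrac1K,1-\tfrac2K\big),\qquad \hat\pi=(1-\beta)\delta_2+\beta\pi_{\sf ref}.
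$$

Fix $K$ and let $\beta\to0$. Since $\beta\log\beta\le g\le\beta\log K$, we have $g\to0$. Hence $\varepsilon_{\sf stat}\to2\operatorname{Var}_{\pi_{\sf ref}}(r)=1/K$. The gap tends to $H$, while $\sqrt{K\varepsilon_{\sf stat}}\to1$ and $\beta\log K\to0$. So the first coefficient must be at least $1$.

*The regularization term.* Fix $\eta\in(0,1)$ and take

$$
r=(1,0),\qquad \pi_{\sf ref}=\big(\tfrac1K,1-\tfrac1K\big),\qquad \beta=\frac1{\eta\log K},\qquad \hat\pi\propto\pi_{\sf ref}\,e^{r/\beta}.
$$

Then $\varepsilon_{\sf stat}=0$ and $\beta\log K=1/\eta$. As $K\to\infty$, we have $\hat\pi(1)=K^\eta/(K^\eta+K-1)\to0$, so the gap tends to $H$. The second coefficient must therefore be at least $\eta$ for every $\eta<1$. $\qquad\blacksquare$
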